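\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mse}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pihat}{\hat{\pi}}
\newcommand{\topt}{\theta^*}
\newcommand{\tmle}{\hat{\theta}}
\newcommand{\test}{\theta_{\mathrm{est}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the competitiveness of maximum likelihood estimation:\\ a threshold proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Das, Sen and Suresh showed that the maximum likelihood estimator (MLE) is competitive with every estimator of a property, provided the family of distributions has a suitable finite cover. From this they deduced a risk bound for fixed design regression. We derive both results, with sharper bounds, from one threshold inequality that has a one-line proof. The general theorem follows in a few sentences, for discrete and continuous distributions alike. The regression theorem follows directly from a midpoint argument, which uses no cover, no auxiliary MLE, no smoothness and no strong convexity. The remaining conditions take a few lines to check for Poisson and Pareto regression.
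\end{abstract}

\section{Introduction}
\label{sec:intro}
A convenient way to analyze the MLE on a finite sample is to compare it with a competitor. One exhibits some accurate estimator, however impractical, and a competitiveness theorem transfers its guarantee to the MLE. The main theorem of \citet[Theorem~1]{awasthi} is such a result for families that admit a finite cover. Their Theorem~2 carries it over to fixed design regression.

Their proof splits the error of the MLE into separate failure events. The delicate event is that the competitor is far from the MLE over the cover, which itself depends on the sample. Its probability is bounded by a chain of inequalities that twice changes the distribution of the sample. For regression one must also build a net, show that it is an $\ell_1$ cover, and use upper and lower curvature bounds to show that the MLE over the net is close to the true MLE.

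We argue with a likelihood threshold instead. For each sample $z$, let $h(z)$ be the total likelihood of those candidate distributions about which the competitor is wrong. By construction, \emph{the competitor is right about every candidate whose likelihood exceeds $h(z)$}. Since the competitor is rarely wrong, $h$ has a small integral, and so the true likelihood rarely falls below it. This is the only probability that has to be estimated. It covers all candidates at once, including those chosen after seeing the sample.

The paper makes three \emph{contributions}.

{\bf General Competitiveness:~} We prove the main theorem of \citet{awasthi} under the same hypotheses by one application of the threshold inequality (Theorem~\ref{thm:comp}). The inequality also gives the optimal constant for finite families, and the finite alphabet theorem of \citet{acharya}.

{\bf Fixed Design Regression:~} We prove the regression theorem without passing through the general one (Theorem~\ref{thm:fdesign}). The threshold involves three parameter values in place of a net, and plain convexity replaces both curvature bounds.

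{\bf Example Applications:~} In Section~\ref{sec:apps} we check our conditions for Poisson and Pareto regression. No estimates on the Hessian are needed.

\section{Prior Work on MLE}
\label{sec:rwork}
\citet{acharya} proved that on a finite alphabet $\cZ$, the MLE achieves twice the error of any competitor with at most $|\cZ|$ times its failure probability $\delta$. For profile maximum likelihood, \citet{hanshiragur} reduced this factor by chaining, and \citet{han} showed that their bound is essentially tight. \citet{awasthi} replaced the size of the alphabet by the size of a cover. We know of no proofs of their two theorems other than the original ones.

Convexity has long been used to shorten the analysis of the MLE \citep{hjort}; see \citet{lerasle} for a recent finite sample treatment of the Poisson model. Those arguments control the gradient and curvature of the likelihood. In ours, the statistical input is the existence of a competitor.

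Our closest precursors are \citet{acharya} and \citet{awasthi}, and we take one idea from each. The former use the constant threshold $\delta$: a competitor cannot be wrong on a symbol whose probability exceeds $\delta$. The latter sum the competitor's failure probabilities over a cover. We combine the two by letting the threshold vary with the sample. Working with the minimum of two densities is standard in testing \citep{lecam}. For regression we also average over a shrunken copy of a convex set, a device that we borrow from \citet{blum} and that \citet{lee} used for likelihood ratio confidence sets.

\section{Competitiveness of MLE}
\label{sec:mlecomp}
This section states the two theorems and compares them with the originals.

{\bf Notation:~} Distributions on $\cZ$ are identified with their densities with respect to a fixed $\sigma$-finite measure, which is the counting measure when $\cZ$ is discrete. We write $\int$ for integration against this measure, and $\norm{f-g}_1=\int|f-g|$. Functions of the sample and the parameter are assumed jointly measurable. The MLE over a family $\cF$ is $f_z=\arg\max_{g\in\cF}g(z)$. We assume that maximizers exist and that ties are broken consistently, so that $f_z$ is also the MLE over any subfamily containing it. The Euclidean ball of radius $w$ about the origin of $\mathbb{R}^d$ is $\mathbb{B}_w^d$.

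{\bf General Competitiveness:~} A property is a map $\pi$ from $\cF$ to a normed space. The following notion is due to \citet{awasthi}.

\begin{definition}
\label{def:approx}
Call $(\cF,\pi)$ $(T,\epsilon,\delta_1,\delta_2)$-approximable if some $\tilde\cF\subseteq\cF$ with at most $T$ members satisfies, for each $f\in\cF$,
\[
\min_{\tilde f\in\tilde\cF}\norm{f-\tilde f}_1\le\delta_1
\qquad\text{and}\qquad
\Pr_{z\sim f}\big(\norm{\pi(f_z)-\pi(\tilde f_z)}\ge\epsilon\big)\le\delta_2 .
\]
Here $\tilde f_z$ denotes the MLE over $\tilde\cF$.
\end{definition}

\begin{theorem}
\label{thm:comp}
Suppose that an estimator $\pihat$ satisfies $\Pr_{z\sim g}(\norm{\pi(g)-\pihat(z)}\ge\epsilon)\le\delta$ for all $g\in\cF$. Let $f\in\cF_f\subseteq\cF$, where $\Pr_{z\sim f}(f_z\in\cF_f)\ge1-\delta$ and $(\cF_f,\pi)$ is $(T,\epsilon,\delta_1,\delta_2)$-approximable. Then
\[
\Pr_{z\sim f}\big(\norm{\pi(f)-\pi(f_z)}\ge3\epsilon\big)\le(T+2)\delta+\frac{\delta_1}{2}+\delta_2 .
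\]
\end{theorem}

This implies Theorem~1 of \citet{awasthi}, whose right side is $(T+3)\delta+\delta_1+\delta_2$. The proof is in Appendix~\ref{sec:comp}, which also treats finite families and finite alphabets.

{\bf Competitiveness in Fixed Design Regression:~} Fix covariates $x_1,\dots,x_n\in\mathbb{R}^d$. Under a parameter $\theta\in\Theta$, the response vector $y$ has density $f_\theta(y)=\prod_i p(y_i\mid x_i;\theta)$. Let $\cL(y;\theta)=-\log f_\theta(y)$, which may equal $+\infty$, and let $\tmle=\tmle(y)$ minimize it over $\Theta$. The data are drawn from $f_{\topt}$ with $\topt\in\Theta$. When $\EE[y_i]=\langle\topt,x_i\rangle$, the excess square loss of $\theta$ is
\[
\mse(\theta)=\norm{\theta-\topt}_\Sigma^2,
\qquad\text{where }\Sigma=\frac1n\sum_{i=1}^n x_ix_i^T
\text{ and }\norm{a}_\Sigma=\sqrt{a^T\Sigma a}.
\]
The competitor is described by constants $c_1,c_2\ge0$ and $\eta>0$.

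\begin{assumption}
\label{as:est}
For each $\rho\in(0,1)$ there is an estimator $\test$ such that, for all $\theta\in\Theta$,
\[
\Pr_{y\sim f_\theta}\big(\norm{\test(y)-\theta}_\Sigma>r(\rho)\big)\le\rho,
\qquad\text{where } r(\rho)=\sqrt{\frac{(c_1+c_2\log(1/\rho))^\eta}{n}}.
\]
\end{assumption}

\begin{theorem}
\label{thm:fdesign}
Let $\Theta\subseteq\mathbb{B}_w^d$ be convex and let Assumption~\ref{as:est} hold. Suppose that
\begin{enumerate}
\item $\norm{f_\theta-f_{\topt}}_1\le\sqrt{2nL\norm{\theta-\topt}_2}$ for all $\theta\in\Theta$;
\item with probability at least $1-\delta_0$, the function $\cL(y;\cdot)$ is convex.
\end{enumerate}
Then for every $\delta\in(0,1)$, with probability at least $1-\delta-\delta_0$,
\[
\mse(\tmle)\le\frac{16}{n}\left(c_1+c_2\log\frac4\delta+c_2\,d\log\Big(2+\frac{8nwL}{\delta^2}\Big)\right)^{\eta}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof_general}. It shows that the competitor is simultaneously close to $\topt$, to a nearby point $u$, and to the midpoint of $u$ and $\tmle$. These three points locate $\tmle$.

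For comparison, Theorem~2 of \citet{awasthi} assumes that
\begin{enumerate}
\item[(a)] $\mathrm{KL}\big(p(\cdot\mid x_i;\theta);\,p(\cdot\mid x_i;\theta')\big)\le L\norm{\theta-\theta'}_2$ for all $i,\theta,\theta'$;
\item[(b)] with high probability, $\cL(y;\cdot)$ is $\alpha$-strongly convex and $\beta$-smooth.
\end{enumerate}
Its conclusion is that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:original}
\mse(\tmle)=O\left(\frac1n\Big(c_1+c_2\,d\log\frac{nwL\lmax(\Sigma)\beta}{\alpha\delta}\Big)^\eta\right).
\end{equation}
We read this statement as its proof requires. That proof uses the competitor's guarantee uniformly over $\Theta$, and it invokes both this guarantee and (b) at a failure probability smaller than $\delta/2$. Inside the logarithm we take $n\ge2$ and $w,L,\lmax(\Sigma)\ge1$; the original net already contributes a term of order $d\log(nwL/\delta^2)$. The implied constant may depend on $\eta$.

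Condition~1 follows from (a) by additivity of the KL divergence over products and Pinsker's inequality, $\norm{f-g}_1\le\sqrt{2\,\mathrm{KL}(f;g)}$ \citep[Lemma~2.5]{tsybakov}. Condition~2 follows from (b). Hence Theorem~\ref{thm:fdesign}, with both failure probabilities set to $\delta/2$, gives \eqref{eq:original} without the factors $\lmax(\Sigma)$ and $\beta/\alpha$. We regard convexity of the domain $\Theta$ as part of (b). Appendix~\ref{sec:lim} recovers \eqref{eq:original} under a reading of (b) that allows arbitrary $\Theta$.

\section{Applications of the Competitiveness Result}
\label{sec:apps}
We revisit the two examples of \citet{awasthi}. In both, $\norm{x_i}_2\le R$, the mean of $y_i$ is $\mu_i=\langle\theta,x_i\rangle$, and for some $\gamma>0$,
\[
\Theta=\{\theta\in\mathbb{B}_w^d:\ \langle\theta,x_i\rangle\ge\gamma\text{ for all }i\}.
\]
The corollaries below, proved in Appendix~\ref{sec:proof_apps}, show that the MLE is competitive with any estimator satisfying Assumption~\ref{as:est}.

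\subsection{Poisson Regression}
Let $y_i$ be Poisson with mean $\mu_i$.

\begin{corollary}
\label{cor:poisson}
For Poisson regression under Assumption~\ref{as:est}, the bound of Theorem~\ref{thm:fdesign} holds with $L=2R$ and $\delta_0=0$.
\end{corollary}

To verify (b) in this model, \citet{awasthi} prove two concentration lemmas for the Hessian under eigenvalue conditions on the design. Neither the lemmas nor the conditions are needed here.

\subsection{Pareto Regression}
Fix $b>1$, and let $y_i$ have density $b s_i^b/y_i^{b+1}$ on $[s_i,\infty)$, where $s_i=(b-1)\mu_i/b$.

\begin{corollary}
\label{cor:pareto}
For Pareto regression under Assumption~\ref{as:est}, the bound of Theorem~\ref{thm:fdesign} holds with $L=2bR/\gamma$ and $\delta_0=0$.
\end{corollary}

The weaker hypotheses matter in this example. The support moves with $\theta$, so the KL divergence in (a) can be infinite, and $\cL$ jumps to $+\infty$ once some $s_i$ exceeds $y_i$. Conditions~1 and~2 allow both.

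{\bf Discussion:~} The original proof of Theorem~\ref{thm:comp} is already elementary. There the threshold replaces a chain of changes of measure by a single integration. For Theorem~\ref{thm:fdesign} it removes whole steps: the net, the MLE over the net, and the stability estimate relating the two MLEs.

\appendix

\section{Proof of General Competitiveness}
\label{sec:comp}

\begin{lemma}[Threshold inequality]
\label{lem:threshold}
For any distributions $f,g$ and any function $h\ge0$,
\[
\Pr_{z\sim f}\big(\min\{f(z),g(z)\}\le h(z)\big)\le\int h+\frac12\norm{f-g}_1 .
\]
\end{lemma}

\begin{proof}
On this event $f\le h+(f-g)_+$. Integrate, using $\int(f-g)_+=\frac12\norm{f-g}_1$.
\end{proof}

Let $e_g(z)=g(z)\,\mathbf{1}\{\norm{\pi(g)-\pihat(z)}\ge\epsilon\}$. The hypothesis on $\pihat$ says that $\int e_g\le\delta$, and by definition
\begin{equation}
\label{eq:hit}
g(z)>e_g(z)\quad\Longrightarrow\quad\norm{\pi(g)-\pihat(z)}<\epsilon .
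\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $\tilde\cF$ be the cover of $\cF_f$, pick $\tilde f\in\tilde\cF$ with $\norm{f-\tilde f}_1\le\delta_1$, and put $h=e_f+\sum_{g\in\tilde\cF}e_g$. By Lemma~\ref{lem:threshold}, except with probability at most $(T+1)\delta+\delta_1/2$,
\[
f(z)>h(z)\qquad\text{and}\qquad\tilde f_z(z)\ge\tilde f(z)>h(z).
\]
Then \eqref{eq:hit} applies to both $f$ and $\tilde f_z$, so $\norm{\pi(f)-\pi(\tilde f_z)}<2\epsilon$. By the hypotheses on $\cF_f$, we also have $\norm{\pi(\tilde f_z)-\pi(f_z)}<\epsilon$ except with probability at most $\delta+\delta_2$. Adding the two distances proves the theorem.
\end{proof}

The same lemma handles finite families and finite alphabets together. This by-product is not used elsewhere in the paper.

\begin{theorem}
\label{thm:finite}
Let $\pihat$ be as in Theorem~\ref{thm:comp}, and suppose that $\cF$ or $\cZ$ is finite. Then for all $f\in\cF$,
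\[
\Pr_{z\sim f}\big(\norm{\pi(f)-\pi(f_z)}\ge2\epsilon\big)\le\min\{|\cF|,|\cZ|\}\,\delta .
\]
\end{theorem}

\begin{proof}
Put $h=\sup_{g\in\cF}e_g$. If $\cF$ is finite then $\int h\le|\cF|\delta$. If $\cZ$ is finite then $h\le\delta$ pointwise, so $\int h\le|\cZ|\delta$. By Lemma~\ref{lem:threshold} with $g=f$, we have $f_z(z)\ge f(z)>h(z)$ except with probability at most $\int h$. Now apply \eqref{eq:hit} to $f$ and $f_z$.
\end{proof}

The factor $|\cZ|$ is that of \citet{acharya}, while \citet[Theorem~3]{awasthi} obtain $|\cF|+1$. The factor $|\cF|$ is optimal, as the following example shows. Let $T\ge2$ and $0<\delta'<\delta\le1/T$. Take $\cF=\{g_1,\dots,g_T\}$ on the symbols $a_1,\dots,a_T,z_2,\dots,z_T$, with $\pi(g_j)=2j\epsilon$. Let $g_1$ put mass $\delta'$ on each of $a_2,z_2,\dots,z_T$ and the rest on $a_1$. For $j\ge2$, let $g_j$ put mass $\delta$ on $z_j$ and the rest on $a_j$. The estimator $\pihat(a_j)=\pi(g_j)$, $\pihat(z_j)=\pi(g_1)$ fails with probability at most $\delta$ under each $g_j$. Under $g_1$, the MLE errs by at least $2\epsilon$ with probability $T\delta'$.

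\section{Proof of the Fixed Design Result}
\label{sec:proof_general}
Given $\rho$, take $\test$ and $r=r(\rho)$ from Assumption~\ref{as:est}, and let $e_\theta(y)=f_\theta(y)\,\mathbf{1}\{\norm{\test(y)-\theta}_\Sigma>r\}$. As before, $\int e_\theta\le\rho$ and
\begin{equation}
\label{eq:hit2}
f_\theta(y)>e_\theta(y)\quad\Longrightarrow\quad\norm{\test(y)-\theta}_\Sigma\le r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fdesign}]
Set $t=\delta^2/(\delta^2+4nwL)$ and $\rho=(\delta/4)(t/2)^d$. The claimed bound then reads $\norm{\tmle-\topt}_\Sigma\le4r$. Let $v$ be uniform on $\Theta$, with respect to volume in the affine hull of $\Theta$, and define
\[
u=(1-t)\topt+tv,\qquad
m(y)=\frac{u+\tmle(y)}{2},\qquad
h(y)=e_{\topt}(y)+e_u(y)+e_{m(y)}(y).
\]
For fixed $y$, the point $m(y)$ is uniform on a translate of $(t/2)\Theta$, which lies in $\Theta$ by convexity. Therefore $\EE_v[e_{m(y)}(y)]\le(2/t)^d\,\EE_v[e_v(y)]$. Integrating over $y$ and using Tonelli's theorem,
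\[
\EE_v\int h\le\big(2+(2/t)^d\big)\rho\le\delta/2 .
\]
Fix a $v$ with $\int h\le\delta/2$. Since $\norm{u-\topt}_2\le2wt$, condition~1 gives $\frac12\norm{f_u-f_{\topt}}_1\le\sqrt{nwLt}\le\delta/2$.

By Lemma~\ref{lem:threshold} and condition~2, with probability at least $1-\delta-\delta_0$ the set $\{\theta\in\Theta:f_\theta(y)>h(y)\}$ is convex and contains $\topt$ and $u$. It then contains $\tmle$, because $f_{\tmle}(y)\ge f_{\topt}(y)$, and hence also the midpoint $m=m(y)$. By \eqref{eq:hit2}, each of $\topt$, $u$ and $m$ is within $r$ of $\test(y)$. Consequently
\[
\norm{\tmle-\topt}_\Sigma=\norm{(m-u)+(m-\topt)}_\Sigma\le4r. \qedhere
\]
\end{proof}

\section{Competitiveness for Poisson and Pareto Regression}
\label{sec:proof_apps}
Write $\mathrm{TV}=\frac12\norm{\cdot}_1$ for the total variation distance. Suppose that the law of each $y_i$ changes by at most $K\norm{\theta-\topt}_2$ in this distance when $\topt$ is replaced by $\theta$. Since $\mathrm{TV}$ is subadditive over products,
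\[
\mathrm{TV}(f_\theta,f_{\topt})\le\min\{1,\,nK\norm{\theta-\topt}_2\}\le\sqrt{nK\norm{\theta-\topt}_2}.
\]
Thus condition~1 holds with $L=2K$. It remains to find $K$ and to check convexity.

\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
For $\mu\le\mu'$, a Poisson variable of mean $\mu'$ is the sum of independent Poisson variables of means $\mu$ and $\mu'-\mu$. The second summand is nonzero with probability at most $\mu'-\mu$, so we may take $K=R$. Up to a term free of $\theta$, we have $\cL=\sum_i(\mu_i-y_i\log\mu_i)$, which is convex in $\theta$ because $y_i\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pareto}]
Consider means $\gamma\le\mu\le\mu'$, with scales $s\le s'$. The first density exceeds the second exactly on $[s,s')$, where the second vanishes. Their total variation distance is therefore
\[
1-(\mu/\mu')^b\le b(1-\mu/\mu')\le b(\mu'-\mu)/\gamma,
\]
and we may take $K=bR/\gamma$. Up to a term free of $\theta$, the function $\cL$ equals $-b\sum_i\log\mu_i$ on the convex set $\{\theta\in\Theta:s_i\le y_i\text{ for all }i\}$ and $+\infty$ elsewhere. Hence it is convex.
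\end{proof}

\section{Extended Discussion and Limitations}
\label{sec:lim}
The proof of Theorem~\ref{thm:fdesign} works for any seminorm in place of $\norm{\cdot}_\Sigma$, and needs only that the sublevel sets of $\cL(y;\cdot)$ are convex. It uses the optimality of $\tmle$ only through $f_{\tmle}(y)\ge f_{\topt}(y)$. So the bound also holds for the MLE over any subset of $\Theta$ containing $\topt$. An example is the parameter set in the Poisson model of \citet{awasthi}, from which a ball about the origin is removed.

The original regression theorem does not say explicitly that $\Theta$ is convex. Its proof uses hypothesis (b) in the form
\begin{equation}
\label{eq:quad}
\frac\alpha2\norm{\theta-\tmle}_2^2\le\cL(y;\theta)-\cL(y;\tmle)\le\frac\beta2\norm{\theta-\tmle}_2^2
\qquad\text{for all }\theta\in\Theta,
\end{equation}
which follows from (b) when the gradient vanishes at $\tmle$. If \eqref{eq:quad} is taken as the hypothesis, then $\Theta$ may be arbitrary. Lemma~\ref{lem:threshold} covers this reading too. Here we do use a net, but hypothesis (a) becomes unnecessary.

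\begin{theorem}
\label{thm:nonconvex}
Let $\Theta\subseteq\mathbb{B}_w^d$ be arbitrary and let Assumption~\ref{as:est} hold. Suppose that \eqref{eq:quad} holds with probability at least $1-\delta_0$, where $0<\alpha\le\beta$. Put $T=\big(1+2w\sqrt{n\lmax(\Sigma)\beta/\alpha}\,\big)^d$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta-\delta_0$,
\[
\norm{\tmle-\topt}_\Sigma\le2r(\delta/T)+n^{-1/2}.
\]
\end{theorem}

\begin{proof}
We may assume $\Sigma\ne0$. Let $\phi=(n\lmax(\Sigma)\beta/\alpha)^{-1/2}$, and let $N$ be a maximal $\phi$-separated subset of $\Theta$ containing $\topt$. Comparing volumes of Euclidean balls gives $|N|\le(1+2w/\phi)^d=T$. Take $\rho=\delta/T$ and $h=\sum_{\theta\in N}e_\theta$. By Lemma~\ref{lem:threshold}, with probability at least $1-\delta-\delta_0$ both \eqref{eq:quad} and $f_{\topt}(y)>h(y)$ hold.

Choose $a\in N$ with $\norm{a-\tmle}_2\le\phi$, so that $\norm{a-\tmle}_\Sigma\le n^{-1/2}$. If $f_a(y)\ge f_{\topt}(y)$, then $\norm{a-\topt}_\Sigma\le2r$ by \eqref{eq:hit2}, and the claim follows. Otherwise \eqref{eq:quad} gives $\alpha\norm{\topt-\tmle}_2^2\le\beta\phi^2$, and so $\norm{\tmle-\topt}_\Sigma\le n^{-1/2}$.
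\end{proof}

Squaring gives \eqref{eq:original}. The term $n^{-1/2}$ is absorbed when $c_1+c_2\log(1/\delta)\ge1$, a normalization that the original proof also uses in choosing the radius of its net.

Finally, all of these results are relative to a competitor whose guarantee holds uniformly over the family. We have not revisited the construction of such competitors for particular models.

\end{document}
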